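# The Limits of Distance-Feature Decomposition: Tradeoffs Between Rank and Distortion

Claude

*Autonomous unpublished manuscript*

***Abstract*—The distance-feature decomposition of Zhu, Liu, Niu, Li and Zhao estimates the latencies among $n$ nodes by the entrywise product of a $d$-dimensional Euclidean distance matrix and a feature matrix of rank $r$. We study the least distortion that such a product can achieve, whichever algorithm computes it. For fixed $d\ge3$, and for every latency matrix whose entries lie within a constant factor of one another, the least distortion is $\Theta(1+n^{1/d}/\sqrt r)$. In three dimensions, bounded distortion on these matrices therefore requires rank of order $n^{2/3}$, although rank one suffices without the distance factor. When $d$ is unrestricted and $r\le n$, the worst-case distortion over $n$-point metrics is $\Theta(\ln n/\ln(2+r/\ln n))$. Thus, in the worst case, features of rank $O(\ln n)$ improve on Bourgain's Euclidean embedding by only a constant factor, and at higher ranks a plain low-rank matrix attains the same order as the product.**

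***Index Terms*—Internet Latency Estimation; Metric Embedding; Approximate Rank; Lower Bounds.**

## I. Introduction

Latency estimation systems replace an $n\times n$ matrix $M$ of round-trip times by a short description of each node. Coordinate systems such as Vivaldi [3] assign a point to each node and report distances. Factorization systems such as IDES [4] assign vectors and report inner products.

Zhu et al. [1], extending [2], multiply the two estimates. They embed the nodes in $\mathbb R^3$ to obtain a distance matrix $D$, fit a low-rank feature matrix $F$ to the ratios $M_{ij}/D_{ij}$, and output the entrywise product $D\circ F$. On measurements from 99 Seattle nodes, the product is more accurate than either older approach, and a better completion algorithm for $F$ improves it further.

In this paper, we ask how far such improvements can go. We give the algorithm all of $M$ and let it optimize both factors jointly, so that the only remaining error is due to the model. Our measure of error is distortion, the ratio between the largest and the smallest value of $D_{ij}F_{ij}/M_{ij}$. We obtain three results.

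*First*, a low-dimensional distance factor forces the features to have high rank. If $d\ge3$ and all latencies lie within a factor $\Phi$ of one another, then rank $r$ incurs distortion at least $n^{1/d}/(84\Phi\sqrt r)$. This holds for every such matrix, including asymmetric ones. An explicit construction matches the bound up to a constant for fixed $d$ and $\Phi$. We also bound the fraction of badly estimated pairs.

*Second*, we determine the worst-case distortion over metrics when the dimension is unrestricted. For $1\le r\le n$, it is

$$\Theta\left(\frac{\ln n}{\ln(2+r/\ln n)}\right).$$

At every rank, this order is attained either by a Euclidean embedding alone or by a low-rank matrix alone. Multiplying them gains at most a constant factor in the worst case.

*Third*, for fixed $d\ge3$ and $r$ at least a constant multiple of $\ln n$, we determine the worst-case distortion over all metrics within a factor $O(\ln^{3/2}n)$.

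These results describe how the model scales with $n$. Their constants are large, and they do not conflict with the experiments in [1].

Sec. II discusses earlier work, and Sec. III sets out the problem. Sec. IV treats fixed dimension, and Sec. V treats unrestricted dimension. Sec. VI concludes. A counting lemma is proved in the appendix.

## II. Relation to Prior Work

A constant feature matrix gives ordinary Euclidean embedding. Its worst-case distortion is $\Theta(\ln n)$, by Bourgain [5] and Linial, London and Rabinovich [7]. In $\mathbb R^3$ it is $\Omega(n^{1/2})$, by Matoušek [8]. These lower bounds do not cover a nonconstant feature matrix, which may cancel large errors in $D$. We know of no earlier distortion bounds for the product model.

The closest work on low-rank matrices is by Muravya, Bespalov and Vozianova [12], who approximate squared distances with entrywise relative error. They prove that polynomial rank is necessary at every fixed error. Their upper bounds depend on ratios between distances. Their lower bounds count sign patterns, following Matoušek [9]. Applied to the product model, after reducing $d$ to $O(\ln n)$, that method gives a bound of order $\ln n/\ln(r+\ln n)$. This falls short of our tight bound by a factor of order $\ln\ln n$ when $r=O(\ln n)$.

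For embeddings into normed spaces, Abraham, Bartal and Neiman [10] give an upper bound of the same shape as ours. Altschuler and Tikhomirov [11] find the optimal dimension at distortion $\Omega(\ln n)$ by testing a random graph against a small family of discretized embeddings, built from sampled points. We follow that plan. However, our estimates obey no triangle inequality and our dimension is unbounded, so we need a different discretization.

Lower bounds on the rank of perturbed identity matrices are classical [15], and numerical ranks of singular kernels have been studied for points in prescribed domains [16]. In our fixed-dimension problem, the algorithm chooses the points, and the diagonal of $F$ is free.

Several tools are borrowed. Rescaling a matrix to bound its rank is used by Forster [17] and by Barak et al. [18]. The nearly orthogonal vectors in Lemma 2 are DeVore's [19]. Lemma 3 uses the partitions of Mendel and Naor [14], and it projects positive and negative parts separately, as do Deng et al. [13]. A version of that lemma with an extra factor $k$ in the rank follows from the Ramsey chains of [14]. Lemma 4 adapts the Gaussian projection step of Arora, Rao and Vazirani [20]. Lemma 6 is a weak form of a theorem of Barvinok [21].

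## III. Problem Definition and Preliminaries

### A. The Model

A *latency matrix* is an $n\times n$ matrix $M$, with $n\ge2$, that has zero diagonal and positive entries elsewhere. Its *spread* is the ratio of its largest to its smallest off-diagonal entry. It is a *metric* if it is symmetric and satisfies the triangle inequality.

A *$(d,r)$-model* is a matrix $\hat M=D\circ F$, where $D_{ij}=\|x_i-x_j\|$ for points $x_i\in\mathbb R^d$, and $F$ is any real matrix of rank at most $r$. An ordered pair $i\ne j$ is *$\alpha$-accurate* if

$$M_{ij}\le \hat M_{ij}\le\alpha M_{ij}.$$

The model has *distortion at most $\alpha$* if every pair is $\alpha$-accurate. In that case the points are distinct and $F$ is positive off the diagonal. Since $F$ can be rescaled, a relative error of at most $\eta<1$ in the sense of [1] corresponds to $\alpha=(1+\eta)/(1-\eta)$.

Let $\alpha(M;d,r)$ be the infimum of the distortions of $(d,r)$-models of $M$. Let $\alpha_n(d,r)$ be its supremum over all $n$-point metrics. The letters $c,C$ denote positive absolute constants, and $C_d$ depends only on $d$.

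### B. Known Results

We use the following three facts.

- **Dimension reduction [6].** For $0<\epsilon\le1/2$, any $n$ points of a Hilbert space can be mapped into $\mathbb R^q$, with $q=O(\epsilon^{-2}\ln n)$, so that each squared distance is multiplied by a factor in $[1,1+\epsilon]$. The resulting matrix of squared distances has rank at most $q+2$.
- **Euclidean embedding [5].** Every $n$-point metric embeds in Euclidean space with distortion $O(\ln n)$.
- **Padded partitions [14, Lemma 3.1].** For $t>0$ and $k\ge1$, every $n$-point metric has a random partition into clusters of diameter at most $16kt$, such that each closed ball of radius $t$ lies within one cluster with probability at least $n^{-1/k}$.

## IV. The Cost of a Low-Dimensional Distance Matrix

Among $n$ points filling a cube in $\mathbb R^d$, neighbors are about $n^{1/d}$ times closer than typical pairs. If all latencies are comparable, $F$ must be large on those few pairs, which is hard for a low-rank matrix. The theorem below shows that no other placement of the points avoids this difficulty.

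### A. Optimal Distortion

**Theorem 1.** *Let $d\ge3$ and $r\ge1$. Every latency matrix $M$ of spread at most $\Phi$ satisfies*

$$\frac{n^{1/d}}{84\,\Phi\sqrt r}\le\alpha(M;d,r)\le C_d\,\Phi\left(1+\frac{n^{1/d}}{\sqrt r}\right).$$

Each inequality rests on one lemma.

**Lemma 1.** *Let $d\ge3$. Suppose that $x_1,\dots,x_n\in\mathbb R^d$ and $\rho_1,\dots,\rho_n>0$ satisfy $\rho_i\rho_j\le D_{ij}^2$ for all $i\ne j$. Then*

$$\sum_{i\ne j}\frac{\rho_i\rho_j}{D_{ij}^2}\le216\,n^{2-2/d}.$$

*Proof.* Fix $j$. After translating the points and scaling points and weights together, we may assume that $x_j=0$ and $\rho_j=1$. For $0<\lambda\le1$, let

$$T_\lambda=\{i\ne j:\ \rho_i\ge1,\ \rho_i/D_{ij}^2\ge\lambda\}.$$

For $i\in T_\lambda$, the point $y_i=\sqrt\lambda\,x_i$ satisfies $1+\|y_i\|^2\le2\rho_i$. Let $\sigma$ be the inverse stereographic projection onto the unit sphere of $\mathbb R^{d+1}$. For distinct $i,l\in T_\lambda$,

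$$\|\sigma(y_i)-\sigma(y_l)\|^2=\frac{4\|y_i-y_l\|^2}{(1+\|y_i\|^2)(1+\|y_l\|^2)}\ge\frac{\lambda D_{il}^2}{\rho_i\rho_l}\ge\lambda.$$

The open balls of radius $\delta=\sqrt\lambda/2$ about these images are disjoint and lie in the shell with radii $1\pm\delta$. Hence

$$|T_\lambda|\le\frac{(1+\delta)^{d+1}-(1-\delta)^{d+1}}{\delta^{d+1}}\le2(d+1)\left(\frac3{\sqrt\lambda}\right)^d\le\left(\frac6{\sqrt\lambda}\right)^d.$$

Among the indices $i\ne j$ with $\rho_i\ge\rho_j$, the $k$th largest value of $\rho_i\rho_j/D_{ij}^2$ is therefore at most $36k^{-2/d}$. These values sum to at most $108n^{1-2/d}$. Summing over $j$ and doubling covers all ordered pairs. □

**Lemma 2.** *For all $d,r\ge1$ there are maps $u,v:[0,1)^d\to\mathbb R^r$ such that, for all $x,y$,*

$$\min\{1,\sqrt r\,\|x-y\|\}\le\|x-y\|\,\langle u(x),v(y)\rangle\le C_d. \tag{1}$$

*Proof.* If $r<8$, take the inner product to be the constant $3$. Otherwise, let $L$ be the largest integer with $8\cdot4^L\le r$, so that $2^L\ge\sqrt r/6$.

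For $0\le\ell\le L$, divide the cube into cells of side $2^{-\ell}$, indexed by $a\in\{0,\dots,2^\ell-1\}^d$. Let $a_\ell(x)$ be the cell of $x$, and write $a\sim b$ if $\|a-b\|_\infty\le1$.

Choose a prime $p_\ell$ between $2^{(L+\ell)/2}$ and twice that number. View $a$ as the coefficients of a polynomial of degree less than $d$ over $\mathbb F_{p_\ell}$. Let $\chi_{\ell,a}\in\{0,1\}^{p_\ell^2}$ be the indicator of its graph. Distinct cells give distinct polynomials, because $p_\ell\ge2^\ell$. Thus $\langle\chi_{\ell,a},\chi_{\ell,b}\rangle$ equals $p_\ell$ if $a=b$, and lies in $[0,d-1]$ otherwise. Define

$$f(x,y)=\sum_{\ell=0}^L\frac{2^\ell}{p_\ell}\Big\langle\sum_{a\sim a_\ell(x)}\chi_{\ell,a},\ \chi_{\ell,a_\ell(y)}\Big\rangle.$$

This is an inner product in dimension $\sum_\ell p_\ell^2\le8\cdot4^L\le r$. It equals

$$\sum_{\ell:\ a_\ell(x)\sim a_\ell(y)}2^\ell$$

plus a nonnegative error of at most $d3^d\sum_\ell2^{(\ell-L)/2}\le4d3^d$.

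A level contributes to the displayed sum only if $2^\ell\le2\sqrt d/\|x-y\|$. Hence $\|x-y\|f(x,y)$ is bounded in terms of $d$. Level $0$ always contributes, as does every level with $2^\ell\le1/\|x-y\|$. Hence $f(x,y)\ge\frac12\min\{2^L,1/\|x-y\|\}$. The function $12f$ satisfies (1). □

*Proof of Theorem 1.* Scale $M$ so that its off-diagonal entries lie in $[1,\Phi]$.

For the upper bound, place the nodes at distinct points of the grid of spacing $1/q$ in $[0,1)^d$, where $q=\lceil n^{1/d}\rceil$. Take the inner products of Lemma 2, multiplied by $\Phi\max\{1,q/\sqrt r\}$.

For the lower bound, we may assume $n\ge8r$, since otherwise the bound is below $1$. Take a model of distortion at most $\alpha$, and replace $F$ by $(F+F^\top)/2$. Now $F$ is symmetric, has rank at most $2r$, and satisfies

$$1\le D_{ij}F_{ij}\le\alpha\Phi\qquad(i\ne j). \tag{2}$$

Minimize $\sum_{i,j}F_{ij}^2e^{y_i+y_j}$ subject to $\sum_i y_i=0$. The minimum exists because, on this hyperplane, the sum of the two largest coordinates tends to infinity with $\|y\|$. At the minimum, $\sum_jF_{ij}^2e^{y_i+y_j}$ does not depend on $i$. So there are $s_i>0$ such that the matrix $K_{ij}=\sqrt{s_is_j}\,F_{ij}$ has rows and columns of unit length.

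Let $P$ be the orthogonal projection onto the column space of $K$. Then

$$K_{ij}^2=\langle Pe_i,Ke_j\rangle^2\le P_{ii},\qquad\sum_iP_{ii}\le2r.$$

The set $V=\{i:P_{ii}\le16r/n\}$ omits at most $n/8$ indices. Deleting the omitted rows, the omitted columns and the diagonal leaves

$$\sum_{i\ne j\in V}K_{ij}^2\ge n-\frac n4-2r\ge\frac n2.$$

Put $\rho_i=s_i\sqrt{n/(16r)}$. For distinct $i,j\in V$, (2) gives $s_is_j/D_{ij}^2\le K_{ij}^2\le16r/n$, so $\rho_i\rho_j\le D_{ij}^2$. By (2) and Lemma 1,

$$\frac n2\le\alpha^2\Phi^2\,\frac{16r}{n}\sum_{i\ne j\in V}\frac{\rho_i\rho_j}{D_{ij}^2}\le3456\,\alpha^2\Phi^2r\,n^{1-2/d}.$$

The result follows because $6912<84^2$. □

### B. The Fraction of Inaccurate Pairs

The evaluation in [1] reports distributions of errors over pairs. Theorem 1 also controls the tail of that distribution.

**Corollary 2.** *Let $d\ge3$ and $\alpha\ge1$, let $M$ have spread at most $\Phi$, and put $N=(84\alpha\Phi\sqrt r)^d$. If $n\ge2N$, every $(d,r)$-model has at least $n^2/(4N)$ pairs that are not $\alpha$-accurate. If $\alpha\ge C_d\Phi$, with $C_d$ as in (1), some $(d,r)$-model has at most $(6C_d\Phi/(\alpha\sqrt r))^d\,n^2$ such pairs.*

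*Proof.* Join two nodes if either of their ordered pairs is inaccurate, and let $b$ be the number of edges. By Theorem 1, independent sets have size at most $N$. Turán's theorem gives an independent set of size at least $n^2/(n+2b)$. Hence $2b\ge n^2/N-n\ge n^2/(2N)$.

For the second claim, use the same scaling of $M$ and the same grid as above, and multiply the inner products in (1) by $\alpha/C_d$. A pair can be inaccurate only if $D_{ij}<t$, where $t=C_d\Phi/(\alpha\sqrt r)$. Each node has no such partner if $tq\le1$, and at most $(3tq)^d\le(6t)^dn$ otherwise. □

For example, take $d=3$, bounded spread, a sufficiently large constant $\alpha$, and $n$ large in terms of $r$. The least possible fraction of inaccurate pairs is then $\Theta(r^{-3/2})$.

## V. Optimal Distortion in Unrestricted Dimension

The obstruction of Sec. IV disappears once $d$ is of order $\ln n$. We now determine what remains. Write $\Lambda=2+r/\ln n$.

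**Theorem 3.** *Let $1\le r\le n$. For every $d$,*

$$\alpha_n(d,r)\ge c\,\frac{\ln n}{\ln\Lambda}.$$

*For every $d\ge C\ln n$, we also have $\alpha_n(d,r)\le C\ln n/\ln\Lambda$.*

The lower bound includes plain matrices of rank $r$, since the points may form a regular simplex.

### A. The Upper Bound

**Lemma 3.** *There is an absolute constant $C_1\ge2$ with the following property. For every $n$-point metric $M$ and every real $k\ge1$, some matrix $G$ of rank at most $C_1n^{8/k}\ln n$ satisfies $M\le G\le1280kM$ entrywise.*

*Proof.* Put $L=n^{1/k}$. For each $t\in\{2^s:s\in\mathbb Z\}$, take a padded partition as in Sec. III. Let $P(i)$ be the cluster of $i$. Let $b(i)$ be the distance from $i$ to the complement of $P(i)$, or infinity if the complement is empty. Define

$$\phi_i=\min\{1,\max\{0,2b(i)/t-1\}\},\qquad\psi_i=\min\{1,4b(i)/t\}.$$

Then $p_i=\mathbb E\phi_i\ge1/L$. Assign orthonormal vectors $e_Q$ to the subsets $Q$ of nodes. In the Hilbert space of square-integrable random vectors, set

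$$f_t(i)=\phi_ie_{P(i)}/p_i,\qquad g_t(i)=\psi_ie_{P(i)}.$$

The inner product $\langle f_t(i),g_t(j)\rangle$ lies in $[0,1]$, and it vanishes if $M_{ij}>16kt$. It equals $1$ if $M_{ij}\le t/4$, because then $\phi_i>0$ implies $P(j)=P(i)$ and $\psi_j=1$. Therefore

$$K_{ij}=\sum_tt\,\langle f_t(i)-f_t(j),\,g_t(i)-g_t(j)\rangle$$

satisfies

$$\frac{M_{ij}}{8k}\le\sum_{t<M_{ij}/(16k)}2t\le K_{ij}\le\sum_{t<4M_{ij}}2t\le16M_{ij}. \tag{3}$$

Fix $i,j$ and let $\mu_t=\min\{1,4M_{ij}/t\}$, so that $\sum_tt\mu_t^2\le16M_{ij}$. If $i$ and $j$ share a cluster, then $b(i)$ and $b(j)$ differ by at most $M_{ij}$ or are both infinite. Otherwise both are at most $M_{ij}$. It follows that $|p_i-p_j|\le\mu_t$, and that

$$\|g_t(i)-g_t(j)\|\le\sqrt2\mu_t,\qquad\|f_t(i)-f_t(j)\|\le(\sqrt2L+L^2)\mu_t\le3L^2\mu_t.$$

The vectors

$$y_i^\pm=\bigoplus_t\frac{\sqrt t}2\Big[(f_t(i)-f_t(1))\pm(g_t(i)-g_t(1))\Big]$$

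are thus well defined. Their matrices of squared distances satisfy $E^\pm\le144L^4M$ and $E^+-E^-=K$.

Apply dimension reduction to both point sets with $\epsilon=1/(2L^4)$, and rescale the second. We obtain matrices of rank $O(L^8\ln n)$ with

$$E^+\le\tilde E^+\le(1+\epsilon)E^+,\qquad(1-\epsilon)E^-\le\tilde E^-\le E^-.$$

Then $K\le\tilde E^+-\tilde E^-\le K+144M$. By (3), we may take $G=8k(\tilde E^+-\tilde E^-)$. □

*Proof of the upper bound in Theorem 3.* If $r<2C_1\ln n$, use Bourgain's embedding, dimension reduction and a constant $F$. Otherwise, choose $k$ so that $C_1n^{8/k}\ln n=r$. Then $k\ge1$ and $k=O(\ln n/\ln\Lambda)$. Take $F=G$. Dimension reduction applied to a simplex gives a matrix $D$ with off-diagonal entries in $[1,2]$, in dimension $O(\ln n)$. □

### B. The Lower Bound

The hard network is a path with random shortcuts. An accurate model would confine many shortcuts to a small set of pairs. We show that there are too few such sets for this to happen.

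There are two obstacles to counting the sets. The factors $D$ and $F$ may vary over many scales that cancel each other, and recording each coordinate to high precision costs too many bits. The next two lemmas address these obstacles in turn. Put $\kappa=10^{-5}$ and $[n]=\{1,\dots,n\}$.

**Lemma 4.** *Let $x_1,\dots,x_n$, with $n\ge3$, be distinct points in a Euclidean space. Let $\omega_{ij}\ge0$ be weights with total $W>0$. There are disjoint sets $I,J\subseteq[n]$ and numbers $w_i>0$ such that $|I||J|\ge\kappa n^2$, $D_{ij}\le w_i$ on $I\times J$, and*

$$\sum_{(i,j)\in I\times J}\omega_{ij}\frac{w_i}{D_{ij}}\le\frac W\kappa. \tag{4}$$

*Proof.* Among the closed balls centered at one of the points and containing at least $n/2$ points, take one of least radius $\rho>0$. Move its center to the origin, and let $J_0$ index the points in it. Put $w_i=2\max\{\|x_i\|,\rho\}$. Then $D_{ij}\le w_i$ whenever $j\in J_0$.

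Call $(i,j)$ *far* if $j\in J_0$ and $D_{ij}\ge\rho$. By the minimality of $\rho$, there are at least $n^2/4$ far pairs. Each satisfies $w_i\le4D_{ij}$.

Let $g$ be a standard Gaussian vector, and let $\theta$ be independent and uniform on $[-5\rho,5\rho]$. Define the disjoint sets

$$I=\{i:\langle g,x_i\rangle\ge\theta+w_i/2\},\qquad J=\{j\in J_0:\langle g,x_j\rangle\le\theta\}.$$

Fix a far pair. With probability at least $10^{-3}$, both $\langle g,x_i-x_j\rangle\ge3D_{ij}$ and $|\langle g,x_j\rangle|\le4\rho$. Given such a $g$, we have $0\le\theta-\langle g,x_j\rangle\le\rho$ with probability $1/10$. Together these events imply $(i,j)\in I\times J$. Hence $\mathbb E|I||J|\ge2.5\kappa n^2$.

Let $X$ be the sum in (4). On $I\times J$ we have $w_i\le2\langle g,x_i-x_j\rangle$. The positive part of a standard Gaussian has mean less than $1/2$, so $\mathbb EX\le W$. Some outcome therefore satisfies $|I||J|/n^2-\kappa X/W\ge\kappa$, which gives both remaining claims. □

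Call an $n\times n$ matrix *smooth* if its entries lie in $[1,n^6]$ and any two horizontally or vertically adjacent entries are within a factor $2$ of each other.

**Lemma 5.** *Let $n$ be sufficiently large and $1\le r\le n^{1/11}$. There is a set $\mathcal B$ of matrices, with $\ln|\mathcal B|\le Cnr\ln\Lambda$, that has the following property. For every smooth $A$ of rank at most $r$, some $B\in\mathcal B$ satisfies $B_{ij}\le A_{ij}$ for all pairs, and $B_{ij}\ge A_{ij}/4$ for all but $6n^{19/10}$ pairs.*

The proof is in the appendix.

*Proof of the lower bound in Theorem 3.* Distortion is at least $1$. By decreasing $c$, we may therefore assume that $n$ is large and $r+1\le n^{1/11}$. Take $\mathcal B$ from Lemma 5 for rank $r+1$. Then $\ln|\mathcal B|=O(n\Lambda^2\ln n)$.

*Step 1: the network.* For a large absolute constant $C_2$, put

$$\Delta=\lceil C_2\Lambda^2\rceil,\qquad m=\Delta n\le n^2,\qquad t=\frac{\ln n}{16\ln(2\Delta+2)}.$$

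Start with the path $1,2,\dots,n$. Draw $m$ independent uniform pairs $(i_e,j_e)\in[n]^2$, called *shortcuts*, and add them as undirected links. All links have length $1$, and shortcuts are counted with multiplicity. Let $M$ be the shortest-path metric. We claim that the following hold with probability $1-o(1)$.

(a) Every rectangle $I\times J$ of size at least $\kappa n^2$ contains at least $\kappa m/2$ shortcuts.

(b) At most $n^{3/2}$ pairs satisfy $M_{ij}\le4t$.

(c) For all $I,J\subseteq[n]$ and $B\in\mathcal B$, if the set $H=\{(i,j)\in I\times J:B_{ij}\le t\}$ has size at most $7n^{19/10}$, then it contains fewer than $\kappa m/4$ shortcuts.

By Chernoff's bound, (a) fails with probability at most $4^ne^{-\kappa m/8}=o(1)$.

For (b), any $b$ specified distinct links all occur as shortcuts with probability at most $(2\Delta/n)^b$. The expected number of simple paths of length $s$ from a given node is thus at most $(2+2\Delta)^s$. The expected number of pairs in (b) is at most $2n^{5/4}$, and Markov's inequality applies.

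For (c), a fixed set $H$ fails with probability at most

$$2^m(7n^{-1/10})^{\kappa m/4}\le n^{-\kappa m/80}.$$

There are at most $4^n|\mathcal B|$ sets, so the union bound succeeds when $C_2$ is large.

Fix a network satisfying (a)–(c). Suppose that it has a $(d,r)$-model of distortion at most $\alpha$, where $1\le\alpha\le\kappa^2t/140$. We derive a contradiction.

*Step 2: removing the distance matrix.* Apply Lemma 4 with

$$\omega_{kl}=\frac1n+M_{kl}\sum_{e=1}^m2^{-|k-i_e|-|l-j_e|}.$$

We have $M_{kl}\le1+|k-i_e|+|l-j_e|$ for every $e$. Also,

$$\sum_{a,b\in\mathbb Z}(1+|a|+|b|)\,2^{-|a|-|b|}=33.$$

Hence $W\le n+33m\le34m$.

Let $A^0_{kl}=w_kF_{kl}$ on $I\times J$, and let $A^0_{kl}=0$ elsewhere. This matrix is nonnegative and has rank at most $r$. On $I\times J$,

$$M_{kl}\le A^0_{kl}\le\alpha M_{kl}\,w_k/D_{kl}. \tag{5}$$

*Step 3: smoothing along the path.* Define

$$A_{ij}=1+\sum_{k,l}2^{-|i-k|-|j-l|}A^0_{kl}.$$

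With $T_{ik}=2^{-|i-k|}$, this is the all-ones matrix plus $TA^0T$. Its rank is at most $r+1$, and adjacent entries are within a factor $2$.

Since $\omega_{kl}\ge1/n$, (4) gives $w_k/D_{kl}\le34n^3/\kappa$ on $I\times J$. Both $\alpha$ and $M_{kl}$ are at most $n$, so $A_{ij}=O(n^5)$. Thus $A$ is smooth. Moreover, (4) and (5) give

$$\sum_{e=1}^mA_{i_ej_e}\le m+\frac{34\alpha m}\kappa\le\frac{35\alpha m}{\kappa}\le\frac{\kappa mt}4.$$

At most $\kappa m/4$ shortcuts therefore have $A_{i_ej_e}>t$.

*Step 4: counting.* Choose $B\in\mathcal B$ for $A$, and form $H$ as in (c). By (a), Step 3 and $B\le A$, the set $H$ contains at least $\kappa m/4$ shortcuts. On the other hand, all but $6n^{19/10}$ pairs in $H$ satisfy

$$M_{ij}\le A^0_{ij}\le A_{ij}\le4B_{ij}\le4t.$$

By (b), $|H|\le7n^{19/10}$. This contradicts (c).

Every model thus has distortion at least $\kappa^2t/140$. Since $\ln(2\Delta+2)=O(\ln\Lambda)$, the theorem follows. □

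### C. Arbitrary Metrics in Fixed Dimension

**Corollary 4.** *For $d\ge3$ and $r\ge C\ln n$,*

$$c\left(1+\frac{n^{1/d}}{\sqrt r}\right)\le\alpha_n(d,r)\le C_d\left(1+\frac{n^{1/d}}{\sqrt r}\right)\ln^{3/2}n.$$

*Proof.* The lower bound follows from Theorem 1 for the metric with all distances equal to $1$, together with $\alpha_n(d,r)\ge1$.

For the upper bound, Lemma 3 with $k=8\ln n$ gives a matrix $G$ of distortion $O(\ln n)$ and rank at most $r_0=\lceil eC_1\ln n\rceil$. Let $D\circ F'$ be the model that Theorem 1 provides for the uniform metric with rank $\lfloor r/r_0\rfloor$. Take $F=F'\circ G$. The rank of an entrywise product is at most the product of the ranks, so $F$ has rank at most $r$. Multiplying the two distortion bounds gives the claim. □

For $d=3$ and $r=\lceil C\ln n\rceil$, the worst-case distortion is thus $n^{1/3}$ up to logarithmic factors. This is polynomially better than the $\Omega(n^{1/2})$ of Euclidean embedding in $\mathbb R^3$ [8]. It is polynomially worse than the $\Theta(\ln n)$ of a plain matrix of the same rank.

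## VI. Concluding Remarks

We have determined the optimal distortion of distance-feature decomposition, up to constant factors, in two settings: every matrix of bounded spread in fixed dimension $d\ge3$, and worst-case metrics in unrestricted dimension. The lower bounds apply to any product of the given dimension and rank, so neither more measurements nor a better completion algorithm can overcome them.

The fixed-dimension obstruction can be removed by changing the model. If the distance factor includes Vivaldi's heights and becomes $\|x_i-x_j\|+h_i+h_j$, it can be constant, and the product then includes plain matrix factorization. We have not determined the optimal rates for $d\le2$, or the logarithmic factor in Corollary 4.

## Appendix: Proof for Lemma 5

We encode a smooth matrix by a short message, from which a fixed decoder computes $B$. Throughout, $n$ is large and $r\le n^{1/11}$. Put

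$$N=n^{1/10},\qquad\tau=(60\Lambda)^2,\qquad\Gamma=\big(n^{-8}\mathbb Z\cap[-n^6,n^6]\big)^r.$$

Then $|\Gamma|\le n^{15r}$. By a *seminorm* we mean a function on $\mathbb R^r$ of the form $h(w)=\max_{a\in X}|\langle a,w\rangle|$, where $X$ is finite and nonempty.

**Lemma 6** (cf. [21])**.** *Every finite family of nonzero seminorms has a subfamily of at most $N$ members whose pointwise maximum is at least $1/\tau$ times that of the whole family.*

*Proof.* Put $\tau_k=e(1+r/k)$, and let $k$ be the largest positive integer with $\tau_k^k\le N$. It exists because $\tau_1\le N$ and $\tau_k^k\ge e^k$. By maximality,

$$\tfrac1{10}\ln n<(k+1)\ln\tau_{k+1}\le2k\ln\tau_k.$$

Hence $\tau_k\le e(1+20\Lambda\ln\tau_k)\le60\Lambda\sqrt{\tau_k}$, which gives $\tau_k\le\tau$.

Consider the tensors $a^{\otimes k}$, where $a$ ranges over all vectors defining the seminorms. Their span has dimension at most $\binom{r+k}{k}\le\tau_k^k$. Choose a basis of maximum volume among them. By Cramer's rule, each of these tensors is a combination of the basis with coefficients in $[-1,1]$. Pairing with $w^{\otimes k}$ gives

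$$|\langle a,w\rangle|^k\le\tau_k^k\max_{a'}|\langle a',w\rangle|^k,$$

where $a'$ ranges over the chosen vectors. For each chosen vector, keep one seminorm in whose definition it occurs. □

**Lemma 7.** *Let $h_1,\dots,h_n$ be seminorms, and let $z_1,\dots,z_n\in\Gamma$ satisfy $h_a(z_b)>0$ for all $a,b$. Call $(a,b)$ a jump if $b\ge2$ and $h_a(z_b)/h_a(z_{b-1})\notin[1/4,4]$. Suppose that there are at most $n^2/(s\ln n)$ jumps, where $s$ is a positive integer.*

*Then there are a list $S$ of $s$ indices and a message of $O(nr\ln\Lambda)$ bits with the following property. From the message and the seminorms $(h_a)_{a\in S}$, a fixed decoder computes sets $Z_b\subseteq\Gamma$ with $z_b\in Z_b$. For all but $3Nn^2/s$ pairs $(a,b)$,*

$$h_a(z-z_b)\le h_a(z_b)/10\qquad\text{for every }z\in Z_b. \tag{6}$$

*Proof.* Draw the members of $S$ independently and uniformly from $[n]$. Call $(a,b)$ *dominated* if

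$$\frac{h_a(w)}{h_a(z_b)}\le\tau\max_{a'\in S}\frac{h_{a'}(w)}{h_{a'}(z_b)}\qquad\text{for all }w.$$

Fix $b$ and draw $a$ uniformly as well. By Lemma 6, all but at most $N$ of the $s+1$ normalized seminorms are bounded by $\tau$ times the maximum of the other $s$. By symmetry, $(a,b)$ fails to be dominated with probability at most $N/(s+1)$.

Call $b$ a *restart* if $b=1$ or if $(a,b)$ is a jump for some $a\in S$. The expected number of restarts other than $1$ is at most $n/\ln n$. By Markov's inequality, we can fix $S$ with at most $3Nn^2/s$ undominated pairs and at most $1+3n/\ln n$ restarts.

Put $\epsilon=1/(40\tau)$. Say that $y$ *tracks* $z$ if $h_a(z-y)\le\epsilon h_a(z)$ for every $a\in S$. We transmit, in order, points $y_b\in\Gamma$ that track $z_b$. We use $n$ bits to mark the restarts, and at each restart we send $y_b=z_b$. This costs $O(nr)$ bits in total.

If $b$ is not a restart, then $h_a(z_b)/h_a(y_{b-1})\in[1/8,8]$ for all $a\in S$. The decoder knows the seminorm

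$$\|w\|_b=\max_{a\in S}h_a(w)/h_a(y_{b-1}).$$

By a fixed rule, it chooses a maximal subset of $\{w\in\Gamma:\|w\|_b\le8\}$ whose pairwise distances exceed $\epsilon/8$. A volume comparison, modulo the kernel of the seminorm, bounds the size of this subset by $(1+128/\epsilon)^r$. Some member $y_b$ satisfies $\|z_b-y_b\|_b\le\epsilon/8$ and therefore tracks $z_b$. Its index costs $O(r\ln\Lambda)$ bits.

Let $Z_b$ consist of all points of $\Gamma$ tracked by $y_b$. For $z\in Z_b$ and $a\in S$,

$$h_a(z-z_b)\le\epsilon h_a(z)+\epsilon h_a(z_b)\le\epsilon h_a(z-z_b)+2\epsilon h_a(z_b).$$

Thus $h_a(z-z_b)\le4\epsilon h_a(z_b)$ for all $a\in S$. Since $4\epsilon\tau=1/10$, every dominated pair satisfies (6). □

*Proof of Lemma 5.* Choose a basis of maximum volume among the rows of $A$. This gives a factorization of $A$ with row vectors in $[-1,1]^r$ and column vectors in $[-n^6,n^6]^r$. Round these to vectors $u_i,v_j\in\Gamma$, and put $A'_{ij}=\langle u_i,v_j\rangle$. Each entry changes by at most $2r/n^2$. Hence $0.99A\le A'\le1.01A$, and adjacent entries of $A'$ are within a factor $3$.

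We first encode the columns. Apply Lemma 7 to the seminorms $|\langle u_i,\cdot\rangle|$ and the points $v_j$, with $s=\lceil n^{1/2}\rceil$. There are no jumps. Include the $s$ sampled vectors $u_i$ in the message, at a cost of $O(nr)$ bits. The decoder obtains sets $V_j\ni v_j$. Outside a set $E_1$ of at most $3n^{8/5}$ pairs $(i,j)$,

$$|\langle u_i,v\rangle-A'_{ij}|\le A'_{ij}/10\qquad\text{for every }v\in V_j. \tag{7}$$

We next encode the rows. The decoder now knows all the seminorms

$$h_j(w)=\max_{v\in V_j}|\langle w,v\rangle|.$$

We have $h_j(u_i)\ge A'_{ij}>0$ for all pairs, and $h_j(u_i)\le1.1A'_{ij}$ outside $E_1$. For the points $u_1,\dots,u_n$, these seminorms therefore have at most $2|E_1|\le6n^{8/5}$ jumps. So Lemma 7 applies with $s=\lceil n^{1/5}\rceil$. Include the sampled indices in the message. The decoder obtains sets $U_i\ni u_i$. Outside a set $E_2$ of at most $3n^{19/10}$ pairs $(i,j)$,

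$$h_j(u-u_i)\le h_j(u_i)/10\qquad\text{for every }u\in U_i. \tag{8}$$

The decoder outputs

$$B_{ij}=\frac23\min_{u\in U_i,\ v\in V_j}\langle u,v\rangle.$$

For every pair, $B_{ij}\le\frac23A'_{ij}\le A_{ij}$. Outside $E_1\cup E_2$, (7) and (8) give

$$\langle u,v\rangle\ge\langle u_i,v\rangle-h_j(u-u_i)\ge0.79A'_{ij}$$

for all $u\in U_i$ and $v\in V_j$, so $B_{ij}\ge A_{ij}/4$. There are at most $6n^{19/10}$ exceptional pairs. The whole message has $O(nr\ln\Lambda)$ bits, and we take $\mathcal B$ to be the set of possible outputs. □
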